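# The Optimal Approximation Factors in Misspecified Exogenous MDPs and Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy computed from approximate action values loses some multiple of the approximation error. We determine the smallest achievable multiple for Markov decision processes with exogenous inputs, a model that includes optimal stopping, switching and inventory problems. For every endogenous transition structure and every weighted $L_p$ norm with $1<p\le\infty$, the optimal asymptotic approximation factor equals an explicit *splitting number*. The upper and lower bounds agree exactly, with or without state aliasing. In the $L_2$ norm, under a concavity condition that covers all tree-structured problems, a stochastic approximation algorithm attains this factor in polynomial time. For optimal stopping with $T$ dates, the optimal factor relative to the root-sum-square error is $\sqrt{T/(2T+2)}$. For discounted optimal stopping it is $1/(2\sqrt{1-\gamma})$, which improves on the known guarantee of order $1/(1-\gamma)$.

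## 1 Introduction

Approximate dynamic programming fits the optimal action values with a few basis functions and then acts on the fit. The basis is almost never exact, so a guarantee has two terms. One is a statistical error, which more data removes. The other is the error of the best function in the class, multiplied by an *approximation factor*.

Optimal stopping is a classical test case. For discounted problems, Tsitsiklis and Van Roy (1999) proved that the greedy policy from linear Q-learning has factor at most $2/((1-\gamma)\sqrt{1-\gamma^2})$, and Van Roy (2010) improved this to $O(1/(1-\gamma))$. Desai, Farias and Moallemi (2012) obtained $O(1/\sqrt{1-\gamma})$, but for an upper bound on the optimal value and not for a policy. For finite horizons, the published bounds for the method of Longstaff and Schwartz (2001) are exponential in the number of dates (Egloff, 2005; Zanger, 2013). These results analyze particular algorithms and leave open how much amplification is necessary.

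Amortila, Jiang and Szepesvári (2023) studied the corresponding question for off-policy evaluation. Their key construction produces the same observations in two ways. In one instance the reward is determined by a state that the features hide. In the other it is pure noise and the features are exact. A learner with a finite factor must be correct on the second instance, which fixes its error on the first.

We carry this idea from evaluation to control. Our setting is the exogenous MDP, in which a small controlled system is driven by a large uncontrolled process. We ask: *how much reward must a learner give up per unit of error in the optimal action values?*

In control, the hidden state becomes advance knowledge of the next reward. We compute the most that such knowledge can be worth per unit of misspecification, and show that a learner need lose no more than this. The policy that achieves the bound randomizes; in the $L_2$ norm its temperature is proportional to its own probability of reaching the current state. We then show how to learn this policy in polynomial time under a concavity condition. The analysis compares it with a policy whose "probabilities" may be negative. Table 1 lists the results.

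| Problem | Norm | Bound for greedy policies | Optimal factor | Polynomial time |
|---|---|---|---|---|
| Exogenous MDP | $L_2(\nu)$ | $\sqrt{2\max\sum_s\frac{\mu(s)^2}{\nu(s)}}$ | $\sqrt{\max\sum_s\frac{\mu(s)^2}{\nu(s)}(1-\lVert\pi_s\rVert_2^2)}$ | under Assumption 5.1 |
| Exogenous MDP | $L_\infty$ | $2T$ | $2\max\sum_s\mu(s)(1-\lVert\pi_s\rVert_2^2)$ | not shown |
| Stopping, $T$ dates | root-sum-square | $\sqrt T$ | $\sqrt{T/(2T+2)}$ | yes |
| Stopping, $T$ dates | $L_\infty$ | $T$ | $2\omega_T<2$ | not shown |
| Discounted stopping | stationary $L_2$ | $O(1/(1-\gamma))$ | $1/(2\sqrt{1-\gamma})$ | yes |

**Table 1.** Optimal asymptotic approximation factors. Maxima are over endogenous kernels and Markov policies $\pi$, with occupancy $\mu$. The first four greedy bounds assume that the best-in-class function is given. The sequence $\omega_T$ is defined in Corollary 5.4.

## 2 Problem setup

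**Notation.** We write $e_b$ for a standard basis vector and $u^+=\max(u,0)$. Throughout, $p\in(1,\infty]$ and $1/p+1/q=1$, with the convention $0^0=1$.

**Exogenous MDPs.** We separate the known controlled system from the unknown process that drives it.

**Definition 2.1 (Skeleton).** A skeleton $G$ consists of:

- disjoint finite layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_T$;
- a finite action set $\mathcal A_s$ and a weight $\nu(s)>0$ for each state $s$;
- a finite set $\mathcal P$ of kernels. For $P\in\mathcal P$, each $P(\cdot|s,a)$ is a sub-probability on the next layer, and the missing mass ends the episode.

**Definition 2.2 (Exogenous MDP).** An exogenous MDP over $G$ consists of a Markov chain $X_1,\dots,X_{T+1}$ on a finite but arbitrarily large set, random rewards $r(s,a)\in[-1,1]$, and a random kernel $P\in\mathcal P$. For $s\in\mathcal S_t$, both $r(s,a)$ and $P(\cdot|s,a)$ are functions of $(X_t,X_{t+1})$. The agent chooses its action before $X_{t+1}$ is drawn, collects the reward, and moves according to $P$ using fresh randomness. It has no effect on $X$.

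We suppress the dependence on $X$. For $s\in\mathcal S_t$, the optimal values are
$$Q(s,a)=\mathbb E\Big[r(s,a)+\sum_{s'}P(s'|s,a)V(s')\,\Big|\,X_t\Big],\qquad V(s)=\max_aQ(s,a).$$
We write $v^\star=\mathbb EV(s_1)$, and $J(\pi)$ for the expected return of a policy.

**Misspecified linear features.** For $s\in\mathcal S_t$, the feature $\varphi(s,a)\in\mathbb R^d$ is a function of $X_t$ with $\|\varphi(s,a)\|_2\le1$. Let $f_\theta=\langle\theta,\varphi\rangle$, where $\theta$ lies in the Euclidean ball $\Theta$ of radius $B\ge1$. For a random array $\zeta$, define
$$\|\zeta\|_{p,\nu}=\Big(\mathbb E\sum_{s,a}\nu(s)|\zeta(s,a)|^p\Big)^{1/p},$$
with the essential supremum when $p=\infty$. Let $W=\|1\|_{p,\nu}$. The misspecification error is
$$\varepsilon_p=\min_{\theta\in\Theta}\min_h\|Q-f_\theta-h\|_{p,\nu},$$
where $h(s)$ is any random baseline that does not depend on the action. Thus only differences between action values need to be approximated. Our lower bounds use $h=0$, so the optimal factors are the same if baselines are disallowed.

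**Observation model.** The learner receives $n$ independent trajectories. In the *aliased* setting, a trajectory consists of the realized $\varphi$, $r$ and $P$ at all state-action pairs. This is the hindsight feedback usual for exogenous inputs (Sinclair et al., 2023): a recorded price or demand path reveals what every action would have earned.

At time $t$, a deployed policy sees its own states, the features up to time $t$, and the rewards and kernels before time $t$. In the *non-aliased* setting, the learner and the policy also see the exogenous states.

**Optimal asymptotic approximation factors.** A learner outputs a policy $\hat\pi$ and a number $\hat v$. It has factor $\alpha$ for *control* if, on every instance,
$$\mathbb E[v^\star-J(\hat\pi)]\le\alpha\,\varepsilon_p+\delta_n. \tag{1}$$
Here $\delta_n\to0$ may depend only on $(G,p,d,B)$. In particular, it may not depend on the number of exogenous states. The factor for *value estimation* is defined in the same way with $\mathbb E|\hat v-v^\star|$ on the left. The optimal factor is the infimum over learners.

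## 3 Background

Given $P$, a *flow of mass $k$* is a real array $m(s,a)$ whose totals $m(s):=\sum_am(s,a)$ satisfy
$$m(s_1)=k,\qquad m(s')=\sum_{s,a}m(s,a)P(s'|s,a)\quad(s'\ne s_1).$$
A random flow is *adapted* if its entries on $\mathcal S_t$ are functions of $X_1,\dots,X_t$. We set $J(m)=\mathbb E\langle m,r\rangle$.

A nonnegative adapted flow $\mu$ of mass one is the occupancy, conditional on $X$, of the policy $\pi_s(a)=\mu(s,a)/\mu(s)$, and $J(\mu)$ is the expected return of that policy. The performance difference identity (Kakade and Langford, 2002) holds without nonnegativity.

**Lemma 3.1.** *Every adapted flow $m$ of mass one satisfies*
$$v^\star-J(m)=\mathbb E\sum_{s,a}m(s,a)\big(V(s)-Q(s,a)\big).$$

*Proof.* Adaptedness, the Markov property and the flow equations give $\mathbb E\langle m,Q\rangle=J(m)+\mathbb E\sum_{s'\ne s_1}m(s')V(s')$. Now use $m(s_1)=1$. ∎

Applied to the policy that is greedy for the best-in-class function, this identity and Hölder's inequality give the familiar factor $(2\max\sum_s\nu(s)^{1-q}\mu(s)^q)^{1/q}$.

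Greedy policies do suffer this growth with the horizon. Consider a stopping problem whose payoff path, up to scaling, is either $g_t=-t$ or $g_t=4-t$ for $t\le T+1$, each with probability $1/2$. The best approximation of the continuation value by a function of time is $1-t$, with error $2$ at each date. On the lower path the greedy policy waits until the end, so its expected loss is $T/2$. Its ratio is $\sqrt T/4$ for the root-sum-square error and $T/4$ for the uniform error.

## 4 Approximation Ratios for General Skeletons

For a distribution $\pi$ over actions, define the impurity $I_q(\pi)=\sum_b\pi(b)\|e_b-\pi\|_q^q$. In particular, $I_2(\pi)=1-\|\pi\|_2^2$ and $I_1=2I_2$.

**Definition 4.1 (Splitting number).** The splitting number of $G$ is
$$\alpha_p=\max_{P,\pi}\Big(\sum_s\nu(s)^{1-q}\mu(s)^q\,I_q(\pi_s)\Big)^{1/q}.$$
The maximum is over $P\in\mathcal P$ and Markov policies $\pi=(\pi_s)$ on the skeleton, and $\mu$ is the resulting occupancy.

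When $\nu\equiv1$, the number $\alpha_2^2$ is the largest expected number of times that two independent runs of one policy are in the same state and choose different actions. We assume $\alpha_p>0$, since otherwise there is no decision to make.

### 4.1 Tempered policies attain the splitting number

Fix a prediction $f$ and a constant $c>0$. The *tempered policy* is built forward in time. At time $t$ it knows its own occupancy $\mu(s)$ on $\mathcal S_t$. It sets $\tau_s=c(\mu(s)/\nu(s))^{q-1}$ and chooses $\pi_s$ so that, for every action $b$,
$$f(s,b)+\tau_s\|e_b-\pi_s\|_q^q\le\langle\pi_s,f(s,\cdot)\rangle+\tau_sI_q(\pi_s). \tag{2}$$

The right side is the $\pi_s$-average of the left side. So (2) says that $\pi_s$ is supported on the maximizers of the left side, and a solution exists by Kakutani's theorem. We fix a rule for selecting one. The policy uses only aliased observations.

**Lemma 4.2.** *Suppose $\|Q-f-h\|_{p,\nu}\le\varepsilon$ for some baseline $h$ and some $\varepsilon>0$. Then the tempered policy with $c=\varepsilon/(q\alpha_p^{q-1})$ loses at most $\alpha_p\varepsilon$.*

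**Theorem 4.3.** *In the aliased setting, there is a learner for which both $\mathbb E[v^\star-J(\hat\pi)]$ and $\mathbb E|\hat v-v^\star|$ are at most*
$$\alpha_p\varepsilon_p+\frac2n+2T\sqrt{\frac{2\log(2M)}n},\qquad M=(1+2BW\alpha_pn)^d\,(TW\alpha_pn+2).$$

*Proof (sketch).* At a state whose optimal action is $b$, the prediction error $\zeta$ enters the loss only through $\langle e_b-\pi_s,\zeta\rangle$. The bonus in (2) pays for this term, and the total price of the bonuses is the sum in Definition 4.1. The learner compares tempered policies over a net of values of $\theta$ and $\varepsilon$. Full proofs are in Appendices A.1 and A.2. ∎

Lemma 4.2 does not use linearity. For another function class, its covering number replaces the first factor of $M$.

### 4.2 No learner does better, with or without aliasing

**Theorem 4.4.** *For every skeleton, every $p\in(1,\infty]$ and every $d\ge1$, any learner has factor at least $\alpha_p$. This holds for control and for value estimation, in both the aliased and non-aliased settings.*

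*Proof (sketch).* Take the maximizing $(P,\pi)$ in Definition 4.1. At each state, draw a favored action from $\pi_s$ and tilt a mean-zero reward toward it. In one instance the favored action is part of the current exogenous state, so the optimal policy exploits it. In the twin instance it is drawn after the decision, and $Q=0$ is realizable. The two instances generate the same aliased data. Random state labels extend the argument to the non-aliased setting. The full proof is in Appendix A.3. ∎

Together, Theorems 4.3 and 4.4 show that **the optimal asymptotic approximation factor is exactly $\alpha_p$**.

Two examples with $\nu\equiv1$ illustrate the formula. If each layer has one state and $k$ actions, all leading to the next layer, then $\alpha_2^2=T(1-1/k)$. If the skeleton is a deterministic tree with $\ell$ terminal state-action pairs, the sum telescopes to $1-\sum_{\text{terminal}}\mu(s,a)^2$, so $\alpha_2^2=1-1/\ell$ at every depth. The difference is that two runs which separate in a tree never meet again.

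## 5 Approximation Ratios in Polynomial Time

The search in Theorem 4.3 takes time exponential in $d$. We now take $p=2$ and replace it by stochastic approximation.

### 5.1 Stochastic approximation attains the optimal factor under concavity

For any real array $m$, define the quadratic form
$$\kappa(m)=\sum_s\frac{m(s)^2-\sum_am(s,a)^2}{\nu(s)}.$$
Its maximum over occupancies is $\alpha_2^2$.

**Assumption 5.1 (Concave skeleton).** For every $P\in\mathcal P$, every flow $z$ of mass zero has $\kappa(z)\le0$.

A sufficient condition, proved in Appendix B.1, is
$$\sum_{s,a}\nu(s)P(s'|s,a)\le\nu(s')\qquad\text{for all }s'\text{ and all }P\in\mathcal P. \tag{3}$$
It holds for every tree, deterministic or stochastic, whose weights do not decrease along paths. The assumption concerns only the known skeleton and places no restriction on the exogenous process or the features.

**The algorithm.** Put $c_s=c/\nu(s)$. For $q=2$, condition (2) is solved by
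$$\mu(s,a)=\frac{(f(s,a)-\lambda_s)^+}{2c_s}, \tag{4}$$
where $\lambda_s$ makes these entries sum to the incoming mass $\mu(s)$. If $\mu(s)=0$, take $\lambda_s=\max_af(s,a)$. Define the residual
$$\rho(s,a)=r(s,a)+\lambda_s+2c_s\mu(s)-f(s,a).$$
For an array $y$, let $\bar y(s)$ be its average over $\mathcal A_s$. Let $z=Ly$ be the flow of mass zero defined forward in time by
$$z(s,a)=\frac{z(s)}{|\mathcal A_s|}+\frac{y(s,a)-\bar y(s)}{2c_s}. \tag{5}$$
The map $L$ is linear. Applied to each coordinate of the features, it gives an eligibility trace $L\varphi$.

Start from $\theta_1=0$. On trajectory $k$, compute $\rho$ for $f=f_{\theta_k}$ and update
$$\theta_{k+1}=\operatorname{Proj}_\Theta\Big(\theta_k+\frac{B}{\Gamma\sqrt n}\sum_{s,a}\rho(s,a)(L\varphi)(s,a)\Big),\qquad\Gamma=TW^2\Big(\frac{1+2B}{c}+\frac2{\min_s\nu(s)}\Big).$$
Output the tempered policy of an iterate drawn uniformly from $\theta_1,\dots,\theta_n$.

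**Theorem 5.2.** *Under Assumption 5.1, for every $c>0$ this algorithm satisfies*
$$\mathbb E[v^\star-J(\hat\pi)]\le c\,\alpha_2^2+\frac{\varepsilon_2^2}{4c}+\frac{B\Gamma}{\sqrt n}.$$
*Choosing $c$ by validation on $n$ further trajectories gives expected loss at most $\alpha_2\varepsilon_2+Kn^{-1/4}$, where $K$ is polynomial in $T$, $W$, $B$ and $1/\min_s\nu(s)$. The procedure runs in polynomial time and requires neither $\varepsilon_2$ nor $\alpha_2$.*

The proof rests on the following inequality, which holds for every skeleton.

**Lemma 5.3.** *Let $f$ and $f^\star$ be adapted arrays and let $h$ be a baseline. Compute $\mu$ and $\rho$ from $f$, and put $z=L(f^\star-f)$. Then*
$$v^\star-J(\mu)\le c\,\mathbb E\kappa(\mu)+\frac{\|Q-f^\star-h\|_{2,\nu}^2}{4c}+\mathbb E\langle z,\rho\rangle+c\,\mathbb E\kappa(z).$$

*Proof (sketch).* The tempered policy of $f^\star$ would be a good comparator, but it depends nonlinearly on $f^\star$. We apply Lemma 3.1 to the signed flow $\mu+z$, which is affine in $f^\star$. Concavity removes the last term of the resulting bound. The term $\langle z,\rho\rangle$ is linear in $f^\star-f$, so online gradient ascent makes it small on average. The iterates need not converge. Full proofs are in Appendices B.2 and B.3. ∎

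### 5.2 The optimal approximation factors for stopping

In a stopping problem, the payoff $g_t(X_t)\in[-1,1]$ is observed before the decision at date $t\le T$. An agent who never stops receives $g_{T+1}$. The continuation value $C_t$ is approximated by $\langle\theta,\varphi_t\rangle$, with errors
$$\mathcal E_2=\min_{\theta\in\Theta}\Big(\sum_{t=1}^T\mathbb E(C_t-\langle\theta,\varphi_t\rangle)^2\Big)^{1/2},\qquad\mathcal E_\infty=\min_{\theta\in\Theta}\max_t\|C_t-\langle\theta,\varphi_t\rangle\|_\infty.$$
The next two results concern control in the aliased setting, with $d\ge2$.

**Corollary 5.4.** *The optimal factor relative to $\mathcal E_2$ is $\sqrt{T/(2T+2)}$, and it is attained in polynomial time. The optimal factor relative to $\mathcal E_\infty$ is $2\omega_T<2$, where $\omega_0=0$ and $\omega_{k+1}=(1+\omega_k)^2/4$.*

In the discounted model of Tsitsiklis and Van Roy (1999), the chain $X_0,X_1,\dots$ is stationary and $\gamma\in(0,1)$. Stopping pays $g(X_t)$ and continuing pays $\ell(X_t)$; we take both to be observed and bounded by one. The continuation value solves
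$$C(x)=\ell(x)+\gamma\,\mathbb E[\max(g,C)(X_1)\mid X_0=x].$$
Let $\mathcal E$ be the distance from $C$ to the class in the stationary $L_2$ norm. The learner may draw independent stationary trajectories of any finite length.

**Corollary 5.5.** *For every $\delta\in(0,1)$, a policy with expected loss at most*
$$\frac{\mathcal E}{2\sqrt{1-\gamma}}+\delta$$
*can be learned with time and samples polynomial in $d$, $B$, $1/(1-\gamma)$ and $1/\delta$. No learner has a smaller factor.*

Both corollaries are proved in Appendix B.4. The $L_2$ policy has a simple form. If $\mu_t$ is its probability of reaching date $t$, and $D_t$ is the predicted advantage of continuing, then (4) sets $\mu_{t+1}$ to $\mu_t/2+D_t/(4c_{s_t})$, clipped to $[0,\mu_t]$. A long run of near ties therefore drains the surviving probability, which prevents the failure of the greedy policy in Section 3.

## 6 Related works

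**Optimal approximation factors.** Our formulation and the realizable twin are adapted from Amortila et al. (2023), whose aliased lower bounds trade hidden state for reward noise. Mou, Pananjady and Wainwright (2023) prove lower bounds for on-policy evaluation using the rarity of repeated states, the device we use to remove aliasing. Both papers evaluate a fixed policy.

**Existing guarantees for stopping and exogenous MDPs.** Bhandari, Russo and Singal (2018) give finite-time bounds for the algorithm of Tsitsiklis and Van Roy. That algorithm can learn from a single trajectory, whereas we use independent ones. The dual method of Desai et al. (2012) needs one-step conditional expectations, which we do not use. Guan and Mišić (2022) optimize randomized stopping rules directly through a nonconvex objective.

For exogenous MDPs with linear features, Liang, Cheng, Sinclair and Du (2026) bound regret in terms of the inherent Bellman error. That quantity measures closure of the class under backups, while $\varepsilon_p$ concerns only the optimal action values. Uniform-norm bounds for greedy policies go back to Singh and Yee (1994).

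**Techniques.** The one-step $L_2$ case of Section 4 is a moment bound on an expected maximum, of the kind studied by Scarf (1958) and Bertsimas, Natarajan and Teo (2006). Randomizing to offset squared prediction error is the idea behind inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Rule (4) is sparsemax (Martins and Astudillo, 2016) with a temperature that depends on occupancy. Comparing policies on shared scenarios follows Ng and Jordan (2000). Our residual adds an estimated regret to the reward, as in A-learning (Murphy, 2003; Robins, 2004). To our knowledge, the exact formula for the factor and the signed-flow inequality of Lemma 5.3 are new.

## 7 Conclusion

The unavoidable cost of misspecification in an exogenous MDP is the splitting number of its skeleton. In the $L_2$ norm, on concave skeletons, computational efficiency adds nothing to this cost. This settles the optimal $L_2$ factor for finite-horizon and discounted stopping, including the constant.

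We have not shown that the optimal factor is attainable in polynomial time for non-concave skeletons or for $p\ne2$. The rate $n^{-1/4}$ in Theorem 5.2 may be improvable. Our lower bounds apply to trajectory data, and do not cover policies that can resample the future from their current exogenous state.

## Appendix A: Proofs for Section 4

In this appendix, $\alpha=\alpha_p$.

### A.1 Proof of Lemma 4.2

Let $\zeta=Q-f-h$, and let $b_s$ maximize $Q(s,\cdot)$. The entries of $e_{b_s}-\pi_s$ sum to zero, so the baseline cancels. By (2),
$$V(s)-\langle\pi_s,Q(s,\cdot)\rangle\le\tau_s\big(I_q(\pi_s)-\|e_{b_s}-\pi_s\|_q^q\big)+\langle e_{b_s}-\pi_s,\zeta(s,\cdot)\rangle.$$
Define $R\ge0$ by
$$R^q=\mathbb E\sum_s\nu(s)^{1-q}\mu(s)^q\|e_{b_s}-\pi_s\|_q^q.$$

Multiply the first display by $\mu(s)$, sum over $s$ and take expectations. On each exogenous path, the realized pair $(P,\pi)$ is admissible in Definition 4.1. Lemma 3.1 and Hölder's inequality therefore give
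$$v^\star-J(\mu)\le c(\alpha^q-R^q)+R\varepsilon.$$
By convexity, $\alpha^q-R^q\le q\alpha^{q-1}(\alpha-R)$. With the stated $c$, the right side is at most $\varepsilon(\alpha-R)+R\varepsilon=\alpha\varepsilon$. ∎

### A.2 Proof of Theorem 4.3

Let $\Delta=1/(\alpha n)$. Take a $(\Delta/W)$-net of $\Theta$ with at most $(1+2BW/\Delta)^d$ points. For each net point and each $\varepsilon=j\Delta$ with $1\le j\le\lceil TW/\Delta\rceil+1$, form the policy of Lemma 4.2. There are at most $M$ candidates.

Some net point has error at most $\varepsilon_p+\Delta$. Since $|Q|\le T$, we have $\varepsilon_p\le TW$, so some grid value lies in $[\varepsilon_p+\Delta,\varepsilon_p+2\Delta]$. By Lemma 4.2, the best candidate has expected return in $[v^\star-\alpha\varepsilon_p-2/n,\ v^\star]$.

For every candidate, $\langle\mu,r\rangle\in[-T,T]$ is computable from one aliased trajectory and has mean $J(\mu)$. By Hoeffding's lemma, the expected largest deviation of the empirical means is at most $T\sqrt{2\log(2M)/n}$. Let $\hat\pi$ be the candidate with the largest empirical mean, and let $\hat v$ be that mean. Both claims follow. ∎

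### A.3 Proof of Theorem 4.4

**The two instances.** Fix $(P,\pi)$ attaining $\alpha$, with occupancy $\mu$. Both instances use this kernel. Draw $b_s\sim\pi_s$ independently across states. Let $\psi(u)=\operatorname{sign}(u)|u|^{q-1}$, applied coordinatewise, and for $\eta>0$ set
$$\zeta(s,\cdot)=\eta\Big(\frac{\mu(s)}{\nu(s)}\Big)^{q-1}\psi(e_{b_s}-\pi_s),\qquad r=\zeta-\mathbb E\zeta.$$
In $\mathcal M_1$, let $X_t=(b_s)_{s\in\mathcal S_t}$. In $\mathcal M_2$, let $X_{t+1}=(b_s)_{s\in\mathcal S_t}$. In each case the one remaining exogenous state is constant.

In $\mathcal M_1$ the layers are independent, so
$$Q(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)\,\mathbb EV(s').$$
Hence $Q=\zeta+f$ for a deterministic array $f$. Use the feature $\varphi=f$ in both instances, padded with zeros if $d>1$. All quantities are proportional to $\eta$, so the bounds on rewards and features hold for small $\eta$. The two instances have the same aliased data distribution.

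**Errors and values.** In $\mathcal M_2$, every reward has conditional mean zero. Thus $Q=0$, $v^\star=0$ and $\varepsilon_p=0$.

In $\mathcal M_1$, the choice $\theta=e_1$ gives
$$\varepsilon_p\le\|\zeta\|_{p,\nu}\le\eta\alpha^{q-1}.$$
For finite $p$, this follows from $(q-1)p=q$, which gives $\|\zeta\|_{p,\nu}^p=\eta^p\alpha^q$. For $p=\infty$ it is immediate.

Consider the policy in $\mathcal M_1$ that plays $b_s$ at each state $s$. It reaches $s$ with probability $\mu(s)$, independently of $b_s$. Its expected reward there is
$$\mathbb E\,r(s,b_s)=\mathbb E\langle e_{b_s}-\pi_s,\zeta(s,\cdot)\rangle=\eta\Big(\frac{\mu(s)}{\nu(s)}\Big)^{q-1}I_q(\pi_s).$$
Summing over states gives $v^\star\ge\eta\alpha^q$.

**Aliased learners.** Suppose a learner has finite factor $\alpha'$. The state and action of an aliased policy at time $t$ are independent of $(b_s)_{s\in\mathcal S_t}$, so its expected return is zero. For control, (1) on $\mathcal M_1$ gives
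$$\eta\alpha^q\le\alpha'\eta\alpha^{q-1}+\delta_n.$$
For value estimation, the guarantee on $\mathcal M_2$ forces $\mathbb E|\hat v|\le\delta_n$. The law of $\hat v$ is the same in $\mathcal M_1$, which gives the same inequality with $2\delta_n$. Letting $n\to\infty$ yields $\alpha'\ge\alpha$.

**Non-aliased learners.** Fix $n$. Draw a table $\beta_s(i)\sim\pi_s$, independently over states $s$ and labels $i\in\{1,\dots,N\}$. Let $X_1,\dots,X_{T+1}$ be independent uniform labels. For $s\in\mathcal S_t$, put $b_s=\beta_s(X_t)$ in $\mathcal M_1^\beta$ and $b_s=\beta_s(X_{t+1})$ in $\mathcal M_2^\beta$. Keep the same features, and the same rewards as functions of $b_s$.

By backward induction, the optimal values depend continuously on the empirical frequencies in the table. These converge almost surely to $\pi_s$ as $N\to\infty$. The bounds above on $v^\star$ and $\varepsilon_p$ therefore hold up to errors that vanish in expectation over $\beta$.

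Consider the $n$ training trajectories and one deployment trajectory. With probability at least $1-(T+1)(n+1)^2/N$, no two of them share a label at the same time. Conditional on this event and averaged over $\beta$, all the favored actions are independent draws from the $\pi_s$, and are independent of the labels. On this event the two mixtures thus give the same data distribution, and the deployed policy has expected return zero.

We may clip $\hat v$ to $[-T,T]$ without increasing its error. Average the learner's guarantee over $\beta$ and let $N\to\infty$. This recovers the inequalities of the aliased case, so again $\alpha'\ge\alpha$. ∎

## Appendix B: Proofs for Section 5

### B.1 Condition (3) implies Assumption 5.1

Let $z$ be a flow of mass zero. For $s'\ne s_1$, the Cauchy–Schwarz inequality and (3) give
$$z(s')^2\le\nu(s')\sum_{s,a}\frac{z(s,a)^2}{\nu(s)}P(s'|s,a).$$
Divide by $\nu(s')$ and sum over $s'$. Since $z(s_1)=0$ and $\sum_{s'}P(s'|s,a)\le1$, we obtain $\kappa(z)\le0$. ∎

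### B.2 Proof of Lemma 5.3

Put $y=f^\star-f$, $\zeta=Q-f^\star-h$ and $m=\mu+z$. Then $m$ is an adapted flow of mass one. Define the slack $\sigma(s,a)=(\lambda_s-f(s,a))^+$.

**One state.** Fix $s$ and regard each array as a vector in $\mathbb R^{\mathcal A_s}$. By (4),
$$f=\lambda_s\mathbf 1+2c_s\mu-\sigma,\qquad\langle\mu,\sigma\rangle=0.$$
Moreover, $\sigma$ vanishes at every maximizer of $f$.

If $m(s)\ge0$, let $b$ maximize $Q$. If $m(s)<0$, let $b$ maximize $f$. Put $u=m(s)e_b$. In both cases,
$$m(s)V(s)\le\langle u,Q\rangle,\qquad\langle u,\sigma\rangle\ge0.$$
The entries of $w=u-m$ sum to zero. Hence the baseline contributes nothing to $\langle w,Q\rangle$, and
$$\begin{aligned}
\langle w,f\rangle&=2c_s\langle w,\mu\rangle-\langle u,\sigma\rangle+\langle z,\sigma\rangle\le2c_s\langle w,\mu\rangle+\langle z,\sigma\rangle,\\
\langle w,y\rangle&=2c_s\langle w,z\rangle\qquad\text{by (5)},\\
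\langle w,\zeta\rangle&\le c_s\|w\|_2^2+\|\zeta\|_2^2/(4c_s).
\end{aligned}$$
Add these three lines, and use $2\langle w,m\rangle+\|w\|_2^2=\|u\|_2^2-\|m\|_2^2$ and $\|u\|_2^2=m(s)^2$. This gives
$$m(s)V(s)-\langle m,Q\rangle\le\langle w,Q\rangle\le c_s\big(m(s)^2-\|m\|_2^2\big)+\langle z,\sigma\rangle+\frac{\|\zeta\|_2^2}{4c_s}.$$

**All states.** Summing over $s$ and applying Lemma 3.1,
$$v^\star-J(m)\le c\,\mathbb E\kappa(\mu+z)+\mathbb E\langle z,\sigma\rangle+\frac{\|\zeta\|_{2,\nu}^2}{4c}.$$
We have $J(m)=J(\mu)+\mathbb E\langle z,r\rangle$ and
$$c\,\kappa(\mu+z)=c\,\kappa(\mu)+c\,\kappa(z)+\sum_{s,a}2c_s\big(\mu(s)-\mu(s,a)\big)z(s,a).$$
The total coefficient of $z(s,a)$ in the linear terms is therefore
$$r(s,a)+\sigma(s,a)+2c_s\big(\mu(s)-\mu(s,a)\big)=\rho(s,a).\qquad∎$$

### B.3 Proof of Theorem 5.2

Let $U_k=\sum_{s,a}\rho(s,a)(L\varphi)(s,a)$ be the update direction on trajectory $k$.

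**Size of the updates.** By (4), $\max_af(s,a)-2c_s\mu(s)\le\lambda_s\le\max_af(s,a)$. Hence $|\rho|\le1+2B+2c/\min_s\nu(s)$.

Suppose $|y|\le1$ and $z=Ly$. By (5), the $\ell_1$ norm of $z$ on layer $t$ exceeds its norm on layer $t-1$ by at most $\sum_{s\in\mathcal S_t}|\mathcal A_s|\nu(s)/c$. Thus $\|z\|_1\le TW^2/c$. Taking $y=f_\theta$ for unit vectors $\theta$ shows that $\|U_k\|_2\le\Gamma$.

**Fixed $c$.** Let $\theta^\star$ and $h$ attain $\varepsilon_2$. Trajectory $k$ is independent of $\theta_k$. Lemma 5.3 and Assumption 5.1 show that the tempered policy $\pi^{(k)}$ of $\theta_k$ satisfies
$$v^\star-J(\pi^{(k)})\le c\,\alpha_2^2+\frac{\varepsilon_2^2}{4c}+\mathbb E[\langle U_k,\theta^\star-\theta_k\rangle\mid\theta_k].$$
We now use the argument of Zinkevich (2003). With step size $\eta=B/(\Gamma\sqrt n)$, non-expansiveness of the projection gives
$$2\eta\langle U_k,\theta^\star-\theta_k\rangle\le\|\theta_k-\theta^\star\|_2^2-\|\theta_{k+1}-\theta^\star\|_2^2+\eta^2\Gamma^2.$$
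So $\sum_k\langle U_k,\theta^\star-\theta_k\rangle\le B\Gamma\sqrt n$. Averaging over $k$ proves the first claim.

**Validation.** Run the algorithm for $c=jn^{-1/4}$, $1\le j\le\lceil\sqrt n\rceil$. Consider the smallest grid value that is at least $\varepsilon_2/(2\alpha_2)$, or the largest grid value if there is none. Since $\varepsilon_2\le TW$, in either case
$$c\,\alpha_2^2+\frac{\varepsilon_2^2}{4c}\le\alpha_2\varepsilon_2+(\alpha_2^2+T^2W^2)\,n^{-1/4}.$$
Also $\alpha_2^2\le T/\min_s\nu(s)$, and $c\ge n^{-1/4}$ gives
$$\frac{B\Gamma}{\sqrt n}\le BTW^2\Big(1+2B+\frac{2}{\min_s\nu(s)}\Big)n^{-1/4}.$$
Select among the output policies on fresh data as in Appendix A.2. This adds at most $2T\sqrt{2\log(2\lceil\sqrt n\rceil)/n}$ to the expected loss. Each update needs one forward pass through the skeleton and one sort per state, so the running time is polynomial. ∎

### B.4 Proofs of Corollaries 5.4 and 5.5

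The stopping skeleton has one state $s_t$ per date, with actions *stop* and *continue*. Give these actions the features $(g_t,0)$ and $(0,\varphi_t)$, and enlarge the parameter radius to $\sqrt{1+B^2}$. An error $u$ in the continuation value gives the error vector $(0,u)$, which a baseline turns into $(-u/2,u/2)$.

**Finite horizon, upper bounds.** Take $\nu\equiv1$. Then $\varepsilon_2\le\mathcal E_2/\sqrt2$ and $\varepsilon_\infty\le\mathcal E_\infty/2$. The skeleton is a tree with $T+1$ terminal pairs, so (3) holds and $\alpha_2^2=T/(T+1)$.

A state that continues with probability $u$ has $I_1=4u(1-u)$. Since
$$\max_{u\in[0,1]}\{u(1-u)+u\omega\}=(1+\omega)^2/4\qquad\text{for }\omega\in[0,1],$$
backward induction gives $\alpha_\infty=4\omega_T<4$. Theorems 5.2 and 4.3 give the two upper bounds.

**Finite horizon, lower bounds.** Take the variables of Appendix A.3 for this skeleton. With two actions, $\zeta(s_t,\text{stop})=-\zeta(s_t,\text{continue})$. Define
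$$\xi_t=r(s_t,\text{continue})-r(s_t,\text{stop}),\qquad g_t=\sum_{j<t}\xi_j,\qquad X_t=(b_{s_1},\dots,b_{s_t}).$$
The $\xi_t$ are independent with mean zero. By backward induction, $C_t=g_t+k_t+2\zeta(s_t,\text{continue})$ for some constants $k_t$. Use the features $\varphi_t=2(g_t,k_t)$, with $\eta$ small. The choice $\theta=(1/2,1/2)$ gives $\mathcal E_2\le\sqrt2\,\eta\alpha_2$ when $p=2$, and $\mathcal E_\infty\le2\eta$ when $p=\infty$.

Since $\mathbb E\,r(s_t,\text{stop})=0$, following the favored actions still earns $\eta\alpha_p^q$. An aliased policy sees only the martingale $g_t$ and earns zero. The factors are therefore at least $\alpha_2/\sqrt2$ and $\alpha_\infty/2$. This proves Corollary 5.4. ∎

**Discounted upper bound.** Keep the dates $0,\dots,T-1$, and multiply the rewards and features at date $t$ by $\gamma^t$. Set
$$u=\frac1{2-\gamma},\qquad\beta=\gamma(2-\gamma)<1,\qquad\nu(s_t)=\beta^{-t}.$$
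The weights increase, so (3) holds. Let $\mu_t$ be the mass reaching date $t$. From $2\mu_t\mu_{t+1}\le u\mu_t^2+\mu_{t+1}^2/u$ we get
$$\kappa(\mu)=\sum_t2\beta^t\mu_{t+1}(\mu_t-\mu_{t+1})\le u\sum_t\big(\beta^t\mu_t^2-\beta^{t+1}\mu_{t+1}^2\big)\le u.$$
Thus $\alpha_2^2\le u$.

Truncation changes every return, and hence every optimal action value, by at most $\gamma^T/(1-\gamma)$. Using $\gamma^2/\beta=\gamma u$ and stationarity,
$$\varepsilon_2\le\frac{\mathcal E}{\sqrt{2(1-\gamma u)}}+\frac{\sqrt T\,(\gamma u)^{T/2}}{1-\gamma}.$$
Since $1-\gamma u=2(1-\gamma)u$, the first term multiplied by $\sqrt u$ equals $\mathcal E/(2\sqrt{1-\gamma})$.

Let $T$ be the least integer with $(\gamma u)^T\le\delta'$, where $\delta'$ is a sufficiently small polynomial in $\delta(1-\gamma)$. Then $T\le1+\log(1/\delta')/(1-\gamma)$, and $\gamma^T\le\sqrt{\delta'}$ because $\gamma\le u$. All truncation terms are therefore at most $\delta/2$ in total. Since $\beta\ge\gamma u$, the weights lie in $[1,1/\delta']$. Theorem 5.2 now gives the claimed guarantee with polynomial time and samples.

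**Discounted lower bound.** Let $b_{-1},b_0,b_1,\dots$ be independent Bernoulli$(u)$ variables, and put $\xi_t=\eta(b_t-u)$. Take the stationary chain $X_t=(\xi_{t-1},\xi_t)$, with $g(X_t)=\ell(X_t)=\xi_{t-1}/\gamma$. Stopping at time $\tau$ earns
$$\xi_{-1}/\gamma+\sum_{t<\tau}\gamma^t\xi_t.$$
Hence $C(X_t)=g(X_t)+\xi_t+k$ for a constant $k$. With features $2(g,k)$ and small $\eta$, we have $\mathcal E\le\eta\sqrt{u(1-u)}$.

An aliased policy does not see $\xi_t$ at date $t$, so its expected return is zero. The policy that continues while $b_t=1$ earns
$$\sum_{t\ge0}(\gamma u)^t\,\eta u(1-u)=\frac{\eta u(1-u)}{1-\gamma u}.$$
Every learner therefore has factor at least
$$\frac{\sqrt{u(1-u)}}{1-\gamma u}=\frac1{2\sqrt{1-\gamma}}.$$
This proves Corollary 5.5. ∎
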